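# On Efficiency Bounds in Locally Overidentified Causal Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xie (2025) derive the efficient influence function and the semiparametric efficiency bound for the long-term treatment effect when the bridge equation is locally overidentified. Their proof invokes the general theory of sequential moment restrictions and then solves a variational problem. This paper proves the result directly from the definitions. The main step is an explicit submodel: we tilt the distribution by a truncated score, and cancel the resulting error in the conditional moment with a contamination too small to affect the score. The bound then follows from the Riesz representation theorem. The only regularity conditions on the distribution are finite second moments and a positive conditional variance. The same argument covers the negative control model, where it corrects the formula of Chen and Xie.

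## 1 Introduction

Proxy methods for unobserved confounding usually work in two steps. A bridge function is recovered from a conditional moment restriction, and an average of that function gives the causal effect. When the conditioning variables are richer than the arguments of the bridge function, the restriction constrains the data. Estimators of the same effect can then have different asymptotic variances, and one needs to know the smallest.

Chen and Xie (2025), henceforth CX, answer this question for the long-term causal inference model of Imbens, Kallus, Mao, and Wang (2025). Their main result, Theorem 5, gives the efficient influence function and the efficiency bound without assuming that the bridge operator is bijective. Its proof has two layers. A variational formula for the Fisher information and a formula for the efficient score are taken from Theorem 2.1 of Ai and Chen (2012) and its proof. The variational problem is then solved, and the information is inverted.

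We replace both layers with one lemma and a short Hilbert space argument. The difficulty in a result of this kind is to show that solutions of the linearized restriction come from submodels that satisfy the restriction exactly. Tilting the distribution by $t$ times the proposed score leaves an error of order $o(t)$ in the conditional moment. We cancel this error with a contamination of mass $o(t^2)$, chosen so that second moments stay bounded. The submodel is in closed form. It requires no smoothness of densities, no upper or lower bound on the conditional variance, and no injectivity or closed range of the operator.

We work in the moment restriction model in which CX formulate and prove their theorem. We do not use their Lemma 2, which equates that model with the structural one. Section 4 shows that the two models differ, and that the bound can fail in the structural model.

The closest earlier work is Severini and Tripathi (2012), who treat linear functionals with known weights in nonparametric instrumental variables regression. Computing bounds by Riesz representation follows them, Severini and Tripathi (2001), and van der Vaart (1991). The form of the tangent space is due to Chen and Santos (2018), and the orthogonalization of moments to Chamberlain (1992) and Ai and Chen (2012). Chen, Pouzo, and Powell (2019) obtain an analogous bound for quantile restrictions with smooth densities. In related data combination designs, Hung and Chen (2026) establish efficiency under surjectivity, and Kawato (2026) under the assumption that the influence function lies in the tangent space.

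Our contribution is the submodel, which we have not seen used for this purpose. Its ingredients are classical: tilting (van der Vaart, 1998, Chapter 25) and the sensitivity of a mean to a small distant mass (Bahadur and Savage, 1956).

Section 2 fixes the definitions, and Section 3 treats a general bridge model. Sections 4 and 5 specialize it to the long-term and negative control models. Section 6 concludes. Proofs are in the appendix.

## 2 Review: Paths and efficiency bounds

**Bridge model.** The observation is $W=(BY,B,W^\circ)$. The outcome $Y$ is real, and $B\in\{0,1\}$ indicates whether it is recorded; the case $B\equiv1$ is allowed. Let $C,R_0,R_1,R$ be functions of $W^\circ$, with $R$ always equal to $R_0$ or $R_1$. Let $A_0,A_1$ be indicator functions of $W$ with positive means. The model consists of the restrictions

$$
\mathbb E[B(Y-h(R))\mid C]=0,\qquad \mathbb E[A_d(h(R_d)-\mu_d)]=0,\quad d=0,1. \tag{1}
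$$

The treatment effect is $\mu=\mu_1-\mu_0$. The bridge function $h$ belongs to the space $\mathcal H$ of functions with $\|h\|_{\mathcal H}^2=\mathbb E[h(R_0)^2+h(R_1)^2]<\infty$.

Fix a distribution $P$ and a bridge function $h$, which need not be unique. Write

$$
\rho=B(Y-h(R)),\qquad \Sigma=\mathbb E[\rho^2\mid C],\qquad Kr=\mathbb E[Br(R)\mid C].
$$

We assume throughout that $\mathbb E[\rho^2]<\infty$ and that $\Sigma>0$ almost surely. The $L^2(P)$ norm is $\|\cdot\|$, and $L^2_0(P)$ is the subspace of mean zero functions.

**Paths.** A path is a family of pairs $(P_t,h_t)$, for small $t\ge0$, that starts at $(P,h)$ and satisfies (1) with parameters $\mu_{d,t}$. Let $\mathbb E_t$ denote expectation under $P_t$, and let $\rho_t=B(Y-h_t(R))$. We require the following as $t\downarrow0$.

- (a) There is a *score* $g\in L^2_0(P)$ with $\int\big((\sqrt{p_t}-\sqrt p)/t-g\sqrt p/2\big)^2\to0$. The densities are taken with respect to any measure dominating $P_t+P$.
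- (b) There is a *direction* $r\in\mathcal H$ with $\|(h_t-h)/t-r\|_{\mathcal H}\to0$.
- (c) The second moment $\mathbb E_t[\rho_t^2+h_t(R_0)^2+h_t(R_1)^2]$ stays bounded.

Conditions (b) and (c) spell out the usual convention that the moment restrictions can be differentiated along a submodel, which CX adopt through Ai and Chen (2012). Some such convention is necessary. If $Y$ is shifted by $t^{-2}$ with probability $t^3$, then $h_t=h+t$ is a bridge function and $\mu_{d,t}=\mu_d+t$, although the score is zero. Without (c), therefore, $\mu_d$ has no influence function. Graham and Rotnitzky (2026) study what happens without (b).

**Efficiency.** The tangent space $\bar{\mathscr T}$ is the closed linear span of the scores. A parameter is *regular* if there is an influence function $\psi\in L^2_0(P)$ such that its derivative at $t=0$ equals $\mathbb E[\psi g]$ along every path. The efficient influence function, written $\mathbb{EIF}$, is the unique influence function in $\bar{\mathscr T}$. Its second moment is the efficiency bound.

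## 3 General bridge model

Let $\phi_d=A_d(h(R_d)-\mu_d)/\mathbb E[A_d]$. The following lemma linearizes the model and then reverses the linearization.

**Lemma 1.**

*(i) Along a path with score $g$ and direction $r$,*

$$
\mathbb E[\rho g\mid C]=Kr \tag{2}
$$

*and*

$$
\frac{d}{dt}\mu_{d,t}\Big|_{t=0}=\mathbb E[\phi_dg]+\mathbb E[r(R_d)\mid A_d=1]. \tag{3}
$$

*(ii) Suppose $g\in L^2(P)$ and $r\in\mathcal H$ satisfy (2), and $\mathbb E[\,|\rho g|\mid C]\in L^2(P)$. Then there is a path with score $g-\mathbb E[g]$ and direction $r$.*

To state the consequence, define

$$
\Pi f=\rho\,\Sigma^{-1}\mathbb E[\rho f\mid C],\qquad Jr=\rho\,\Sigma^{-1}Kr,\qquad \mathcal V=\{r\in\mathcal H:\|Jr\|<\infty\}.
$$

The operator $\Pi$ is a contraction on $L^2(P)$ by the conditional Cauchy–Schwarz inequality. It is also symmetric and idempotent, so it is an orthogonal projection. Its range consists of the square integrable functions $q(C)\rho$, all of which have mean zero. In particular, the range contains the closure $\mathcal J$ of $J\mathcal V$. Note that $\|Jr\|^2=\mathbb E[(Kr)^2/\Sigma]$, and that (2) is equivalent to $\Pi g=Jr$.

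Finally, for $r\in\mathcal V$, let

$$
\lambda_d(r)=\mathbb E[r(R_d)\mid A_d=1]+\mathbb E[\phi_d\,Jr].
$$

We write $(\theta,\phi,\lambda)$ for either $(\mu_d,\phi_d,\lambda_d)$ or the difference $(\mu,\phi_1-\phi_0,\lambda_1-\lambda_0)$.

**Theorem 1.** *The tangent space is $\bar{\mathscr T}=\{g\in L^2_0(P):\Pi g\in\mathcal J\}$. The parameter $\theta$ is regular if and only if some $\xi\in\mathcal J$ represents $\lambda$, in the sense that*

$$
\mathbb E[\xi\,Jr]=\lambda(r)\quad\text{for all }r\in\mathcal V. \tag{4}
$$

*In that case, $\mathbb{EIF}(\theta)=\phi-\Pi\phi+\xi$.*

By the Riesz representation theorem, a representer exists exactly when the supremum below is finite. It is then unique, and

$$
\|\xi\|=\sup\{\lambda(r):r\in\mathcal V,\ \|Jr\|\le1\}. \tag{5}
$$

Theorem 1 also gives the criterion for local just-identification. If $\Sigma$ and $\Sigma^{-1}$ are bounded, the orthogonal complement of $\bar{\mathscr T}$ in $L^2_0(P)$ is $\{q(C)\rho:q\in L^2,\ K^*q=0\}$, where $K^*q=\mathbb E[Bq(C)\mid R]$. Hence $\bar{\mathscr T}=L^2_0(P)$ if and only if $K^*$ is injective. This is the criterion in Theorems 2 and 4 of CX.

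The paths in Lemma 1 move the outcome on an event of small probability, which model (1) permits. For outcomes with a restricted range, such as binary outcomes, the following variant keeps the support fixed. It is not needed for the other results.

**Lemma 2.** *Suppose $\mathbb E[\,|\rho|\mid C]\ge\kappa$ for a constant $\kappa>0$. Then Theorem 1 remains true if only paths with $P_t\ll P$ and $1/4\le dP_t/dP\le2$ are allowed.*

## 4 Long-term causal inference model

Let $D\in\{0,1\}$ be the treatment, and let $S=(S_1,S_2,S_3)$ be the short-term outcomes. The variable $G\in\{E,O\}$ marks the experimental and observational samples. The long-term outcome $Y$ is recorded only when $G=O$. The sequential moment restriction model in Section 5 of CX is model (1) with

$$
B=\mathbf 1\{G=O\},\quad A_d=\mathbf 1\{G=E,D=d\},\quad R=R_0=R_1=(S_3,S_2,D),\quad C=(S_2,S_1,D).
$$

Our $\Sigma$ is their $\Sigma_2$. Following their notation, let

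$$
M=K^*\Sigma^{-1}K,\qquad \pi=\mathbb P(G=E\mid S_3,S_2,D),\qquad \mu(D)=D\mu_1+(1-D)\mu_0,
$$

and let $p_E=\mathbb P(D=1\mid G=E)$ and $p_O=\mathbb P(D=1\mid G=O)$.

The domain of $M$ consists of the $v\in\mathcal H$ with $\Sigma^{-1}Kv\in L^2(P)$. We write $M^{-1}\pi$ for any solution of $Mv=\pi$, such as the one given by the generalized inverse. We use the variational definition

$$
\|M^{-1/2}a\|=\sup\{\mathbb E[ar]:r\in\mathcal H,\ \mathbb E[(Kr)^2/\Sigma]\le1\}.
$$

When $M$ is bounded, the constraint reads $\|M^{1/2}r\|\le1$, so this is the usual least norm of a solution of $M^{1/2}u=a$. Whenever $a=Mv$, its square is $\mathbb E[av]$, as in CX.

**Theorem 2** (CX, Theorem 5)**.** *Suppose $M^{-1}\pi$ exists. Then, for $d=0,1$,*

$$
\mathbb{EIF}(\mu_d)=\frac{\mathbf 1\{D=d\}}{\mathbb P(G=E,D=d)}\Big(\mathbf 1\{G=E\}(h-\mu_d)+\mathbf 1\{G=O\}[KM^{-1}\pi]\,\Sigma^{-1}(Y-h)\Big). \tag{6}
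$$

*Moreover, $\mathbb{EIF}(\mu)=\mathbb{EIF}(\mu_1)-\mathbb{EIF}(\mu_0)$, and the efficiency bound for $\mu$ is*

$$
\begin{aligned}
&\frac1{\mathbb P(G=E)^2}\,\mathbb E\left[\mathbf 1\{G=E\}\left(\frac{D-p_E}{p_E(1-p_E)}\,(h-\mu(D))\right)^2\right]\\
&\qquad+\frac1{\mathbb P(G=O)^2}\left\|M^{-1/2}\left(\frac{D-p_O}{p_O(1-p_O)}\,\frac{\mathbb P(G=O\mid D)}{\mathbb P(G=E\mid D)}\,\pi\right)\right\|^2 .
\end{aligned} \tag{7}
$$

*More generally, whether or not $M^{-1}\pi$ exists, $\mu$ is regular if and only if $\|M^{-1/2}\pi\|<\infty$. Under this condition (7) still holds. So does (6), with the second term in parentheses replaced by the representer of $r\mapsto\mathbb E[\pi r]$.*

The existence of $M^{-1}\pi$ is implicit in CX, whose first-order conditions require it. The last part of the theorem removes this requirement.

**Structural and moment models.** The structural assumptions restrict the data beyond (1). For every measurable set $F$, randomization and external validity give

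$$
\mathbb P(S\in F\mid D=d,G=E)=\mathbb P(S(d)\in F\mid G=O)\ge\mathbb P(S\in F,D=d\mid G=O).
$$

Model (1) does not imply this inequality, so Lemma 2 of CX does not hold as stated.

The difference can affect the bound. Suppose $S_1$ and $S_3$ are absent and $S_2$ is binary. Impose the structural assumptions, including the overlap condition $0<\mathbb P(D=1\mid U,G=O)<1$ of Imbens et al. (2025). Completeness makes the confounder $U$ a function of $(S_2,D)$ in the observational population. By overlap, either $U$ is constant, or each $S_2(d)$ is a one-to-one function of a binary $U$.

In the second case, the probabilities $s_d=\mathbb P(S_2=1\mid D=d,G=E)$ satisfy $s_1\in\{s_0,1-s_0\}$. Near $(s_0,s_1)=(1/4,1/2)$, therefore, $U$ is constant and $S_2\perp G\mid D$. Averaging $h$ over both samples then improves on (7) whenever $h$ depends on $S_2$. Theorem 5 of CX must thus be read, as in their proof, as a result about the moment model.

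## 5 Negative control model

In the model of Miao, Geng, and Tchetgen Tchetgen (2018), $V$ is a negative control outcome, $Z$ is a negative control exposure, and $X$ contains the covariates. Its moment restrictions are (1) with

$$
B=A_0=A_1=1,\qquad R=(V,D,X),\qquad R_d=(V,d,X),\qquad C=(Z,D,X).
$$

Theorem 1 applies directly. For a closed form, write $T$ for $K$, assume $0<\mathbb P(D=1\mid V,X)<1$, and let

$$
\alpha_d=\frac{\mathbf 1\{D=d\}}{\mathbb P(D=d\mid V,X)},\qquad \Gamma_d=\Sigma^{-1}\mathbb E[\phi_d\rho\mid C].
$$

**Theorem 3.** *Suppose there is $v_d\in\mathcal V$ such that $q_d=\Sigma^{-1}Tv_d-\Gamma_d$ is square integrable and $T^*q_d=\alpha_d$. Then*

$$
\mathbb{EIF}(\mu_d)=h(V,d,X)-\mu_d+q_d(Z,D,X)\,\big(Y-h(V,D,X)\big).
$$

In operator notation, $v_d=(T^*\Sigma^{-1}T)^{-1}(\alpha_d+T^*\Gamma_d)$. When $T^*$ is injective, $q_d$ is the unique treatment bridge function, and we recover the influence function of Cui, Pu, Shi, Miao, and Tchetgen Tchetgen (2024).

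This corrects Theorem 3 of CX. For bijective $T$, their formula has $D/\mathbb P(D=1\mid Z,X)$ in place of $q_1$, which need not give an influence function. For example, omit $X$, let $D$ and $Z$ be independent fair coins, and let $V$ be binary with $\mathbb P(V=1\mid Z,D)=(1+Z+D)/4$. Then $T$ is bijective.

Consider the path $Y\mid V,Z,D\sim N(tV,1)$. It has $h_t=tV$, score $VY$, and $\mu_{1,t}=t/2$. At $t=0$ their formula gives $2DY$, whose covariance with the score is $5/8$ rather than $1/2$.

## 6 Conclusion

The efficiency bound in an overidentified bridge model follows from one explicit submodel and the Riesz representation theorem. This proves the long-term efficiency theorem of Chen and Xie (2025) without the general theory of sequential moment restrictions, and it shows exactly when the treatment effect is regular. The construction uses the fact that the residual is additive in the outcome. Quantile restrictions, whose residuals are bounded, would need a different correction.

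## A Technical proofs

**Proof of Lemma 1.** (i) We first verify a standard product rule (compare Ibragimov and Has'minskii, 1981, Lemma I.7.2). Suppose $(f_t-f)/t\to\dot f$ in $L^2(P)$ and $\mathbb E_t[f_t^2]$ is bounded. By (a) and the Cauchy–Schwarz inequality,

$$
\frac{\mathbb E_t[f_t]-\mathbb E[f_t]}t=\int\frac{\sqrt{p_t}-\sqrt p}t\,f_t\,(\sqrt{p_t}+\sqrt p)=\frac12\,\mathbb E\Big[g\,f_t\big(\sqrt{p_t/p}+1\big)\Big]+o(1).
$$

The functions $f_t(\sqrt{p_t/p}+1)$ are bounded in $L^2(P)$ and converge to $2f$ in probability, hence weakly. The derivative of $\mathbb E_t[f_t]$ at zero is therefore $\mathbb E[fg]+\mathbb E[\dot f]$.

Taking $f_t=b(C)\rho_t$ for arbitrary bounded $b$ gives (2). Applying the rule to the numerator and denominator of $\mu_{d,t}=\mathbb E_t[A_dh_t(R_d)]/\mathbb E_t[A_d]$ gives (3).

(ii) Set $h_t=h+tr$, so that $\rho_t=\rho-tBr(R)$, and let $g_t=g\mathbf 1\{t|g|\le1/2\}$. By (1) and (2),

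$$
\mathbb E[(1+tg_t)\rho_t\mid C]=-te_t,\qquad\text{where } e_t=\mathbb E[(g-g_t)\rho+tg_tBr(R)\mid C]. \tag{A.1}
$$

The integrand defining $e_t$ tends to zero pointwise. It is dominated by $|\rho g|+|r(R)|$, whose conditional mean is square integrable. Dominated convergence, first conditionally on $C$ and then unconditionally, shows that $\delta_t=\|e_t\|+t$ tends to zero.

Draw $W$ from $P$, keep $W^\circ$, and reset

$$
B=1,\qquad Y=h_t(R)+\frac{e_t(C)}{t\delta_t}.
$$

Call the resulting distribution $N_t$, and define

$$
Q_t=(1+tg_t)P+t^2\delta_tN_t,\qquad P_t=Q_t/c_t,
$$

where $c_t=1+t\mathbb E[g]+o(t)$ is the total mass of $Q_t$. Condition (b) is immediate, and three checks remain.

*Moment restriction.* Under $N_t$, the residual $\rho_t$ equals $e_t/(t\delta_t)$. For bounded $b$, (A.1) therefore gives

$$
\int b(C)\rho_t\,dQ_t=-t\,\mathbb E[be_t]+t\,\mathbb E[be_t]=0.
$$

*Second moments.* We have $\int\rho_t^2\,dQ_t\le\frac32\|\rho_t\|^2+\|e_t\|^2/\delta_t$, and the last term is at most $\delta_t$. The marginal of $W^\circ$ under $Q_t$ is at most $\frac32+t^2\delta_t$ times its marginal under $P$. Together these give (c).

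*Score.* The quotient $(\sqrt{1+tg_t}-1)/t$ is dominated by $|g|$ and tends to $g/2$, so it converges in $L^2(P)$. Since $(\sqrt{x+y}-\sqrt x)^2\le y$, adding the measure $t^2\delta_tN_t$ changes the root density by at most $t\sqrt{\delta_t}=o(t)$ in $L^2$. The root density of $Q_t$ is thus $(1+tg/2)\sqrt p+o(t)$ in $L^2$. Dividing by $\sqrt{c_t}$ gives (a) with score $g-\mathbb E[g]$. ∎

**Proof of Theorem 1.** By (2), every path satisfies $\Pi g=Jr$, and in particular $r\in\mathcal V$. Hence $\Pi\bar{\mathscr T}\subset\mathcal J$.

For the reverse inclusion, we apply Lemma 1(ii) twice. If $r\in\mathcal V$, the pair $(Jr,r)$ satisfies (2), and $\mathbb E[\,|\rho Jr|\mid C]=|Kr|\in L^2(P)$. So $Jr$ is the score of a path with direction $r$, and $\mathcal J\subset\bar{\mathscr T}$.

Next let $u\in L^2_0(P)$ satisfy $\Pi u=0$, and put $u_n=u\mathbf 1\{\mathbb E[\,|\rho u|\mid C]\le n\}$. The lemma applies to $(u_n,0)$, and the scores $u_n-\mathbb E[u_n]$ converge to $u$. Hence $u\in\bar{\mathscr T}$. Writing $g=\Pi g+(g-\Pi g)$ proves the description of $\bar{\mathscr T}$.

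Suppose $\xi\in\mathcal J$ satisfies (4), and let $\psi=\phi-\Pi\phi+\xi$. Then $\Pi\psi=\xi$, so $\psi\in\bar{\mathscr T}$. Along any path, $\Pi g=Jr$ gives

$$
\mathbb E[\psi g]=\mathbb E[\phi g]-\mathbb E[\phi\,Jr]+\mathbb E[\xi\,Jr]=\mathbb E[\phi g]-\mathbb E[\phi\,Jr]+\lambda(r).
$$

By (3), this is the derivative of $\theta$. Thus $\psi=\mathbb{EIF}(\theta)$.

Conversely, let $\psi$ be an influence function of $\theta$. Along the path with score $Jr$ and direction $r$, (3) gives $\mathbb E[\psi\,Jr]=\lambda(r)$. The projection of $\psi$ onto $\mathcal J$ therefore satisfies (4). ∎

**Proof of Lemma 2.** Since $\Sigma\ge\kappa^2$, we have $\mathcal V=\mathcal H$, and both $J$ and $\lambda$ are continuous on $\mathcal H$. Bounded functions are dense in $\mathcal H$. The proof of Theorem 1 therefore needs Lemma 1(ii) only when $r$ and $\mathbb E[\,|\rho g|\mid C]$ are bounded.

In that case $e_t$ is uniformly bounded, and $\mathbb E[\,|\rho_t|\mid C]\ge\kappa/2$ for small $t$. Replace $Q_t$ by $(1+t\tilde g_t)P$, where

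$$
\tilde g_t=g_t+\frac{e_t\,\operatorname{sgn}(\rho_t)}{\mathbb E[\,|\rho_t|\mid C]}.
$$

The moment restriction holds by (A.1). The added term is uniformly bounded, so the normalized density lies in $[1/4,2]$ for small $t$, which gives (c). Finally, $\tilde g_t\to g$ in $L^2(P)$, so

$$
\frac{\sqrt{1+t\tilde g_t}-1}t=\frac{\tilde g_t}{1+\sqrt{1+t\tilde g_t}}\to\frac g2\quad\text{in }L^2(P).
$$

After normalization, this gives (a) with score $g-\mathbb E[g]$. ∎

**Proof of Theorem 2.** Let $w_d=\mathbf 1\{D=d\}/\mathbb P(G=E,D=d)$ and $w=w_1-w_0$. The two samples are disjoint, so $\phi_d\rho=0$. Hence $\Pi\phi_d=0$ and $\lambda_d(r)=\mathbb E[\pi w_dr]$. Because $D$ is a component of both $R$ and $C$, multiplication by a function of $D$ commutes with $J$ and maps $\mathcal V$ and $\mathcal J$ into themselves.

By the Riesz theorem, $r\mapsto\mathbb E[\pi r]$ has a representer $\xi\in\mathcal J$ exactly when $\|M^{-1/2}\pi\|<\infty$. In that case $w_d\xi$ represents $\lambda_d$, and Theorem 1 gives

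$$
\mathbb{EIF}(\mu_d)=\phi_d+w_d\xi,\qquad \mathbb{EIF}(\mu)=\mathbf 1\{G=E\}\,w\,(h-\mu(D))+w\xi .
$$

Conversely, if $\mu$ is regular, dividing the representer of $\lambda_1-\lambda_0$ by $w$ produces such a $\xi$.

If $Mv=\pi$, then $v\in\mathcal V$, and for every $r\in\mathcal V$,

$$
\mathbb E[Jv\,Jr]=\mathbb E[(\Sigma^{-1}Kv)\,Kr]=\mathbb E[\pi r].
$$

Thus $\xi=Jv=\rho\,\Sigma^{-1}KM^{-1}\pi$, which proves (6).

The two terms of $\mathbb{EIF}(\mu)$ are supported on different samples, and $\|w\xi\|=\|M^{-1/2}(w\pi)\|$ by (5). The efficiency bound is therefore

$$
\mathbb E\big[\mathbf 1\{G=E\}\,w^2(h-\mu(D))^2\big]+\|M^{-1/2}(w\pi)\|^2 .
$$

This equals (7), because evaluating at $D=0$ and $D=1$ shows that

$$
w=\frac1{\mathbb P(G=E)}\,\frac{D-p_E}{p_E(1-p_E)}=\frac1{\mathbb P(G=O)}\,\frac{D-p_O}{p_O(1-p_O)}\,\frac{\mathbb P(G=O\mid D)}{\mathbb P(G=E\mid D)}.
$$

∎

**Proof of Theorem 3.** For $r\in\mathcal V$,

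$$
\mathbb E[Jv_d\,Jr]-\mathbb E[\phi_d\,Jr]=\mathbb E[q_d\,Tr]=\mathbb E[\alpha_d\,r(R)]=\mathbb E[r(R_d)].
$$

Hence $Jv_d$ represents $\lambda_d$. Since $\Pi\phi_d=\Gamma_d\rho$, Theorem 1 gives $\mathbb{EIF}(\mu_d)=\phi_d-\Gamma_d\rho+Jv_d=\phi_d+q_d\rho$. ∎

## References

Ai, C. and X. Chen (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. *Journal of Econometrics* 170, 442–457.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. *Journal of Business & Economic Statistics* 10, 20–26.

Chen, X., D. Pouzo, and J. L. Powell (2019). Penalized sieve GEL for weighted average derivatives of nonparametric quantile IV regressions. arXiv:1902.10100.

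Chen, X. and A. Santos (2018). Overidentification in regular models. *Econometrica* 86, 1771–1817.

Chen, X. and H. Xie (2025). On local overidentification and efficiency gains in modern causal inference and data combination. arXiv:2510.16683.

Cui, Y., H. Pu, X. Shi, W. Miao, and E. Tchetgen Tchetgen (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119, 1348–1359.

Graham, E. and A. Rotnitzky (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Hung, T.-C. and Y.-C. Chen (2026). The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712.

Ibragimov, I. A. and R. Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Imbens, G., N. Kallus, X. Mao, and Y. Wang (2025). Long-term causal inference under persistent confounding via data combination. *Journal of the Royal Statistical Society, Series B* 87. arXiv:2202.07234.

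Kawato, K. (2026). What should an experiment measure? Combining a short-term experiment with confounded observational data to identify long-term treatment effects. arXiv:2611.30599.

Miao, W., Z. Geng, and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Severini, T. A. and G. Tripathi (2001). A simplified approach to computing efficiency bounds in semiparametric models. *Journal of Econometrics* 102, 23–66.

Severini, T. A. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170, 491–498.

van der Vaart, A. W. (1991). On differentiable functionals. *Annals of Statistics* 19, 178–204.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
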